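# The Price of Uncorrelation with Locally Shared Randomness in Adversarial Team Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $n$ agents with $m$ actions each plays a zero-sum game with nonnegative payoffs against an adversary, who may have any finite number of actions. Agents who share no randomness can lose a factor of $m^{n-1}$ relative to agents with a common random source. We study the cases in between, where every set of $r$ agents shares a secret random key. All bounds are for fixed $n$ and growing $m$, up to factors polylogarithmic in $m$.

We prove that if $n\ge c_0r^5$, for an absolute constant $c_0$, then the worst-case loss is $m^{\theta}$, where
$$\theta=n+r-\min_{k\in\{1,2,\dots\}}\Big(k+\frac{(r-1)n+r}{k}\Big).$$
For pairwise keys the exponent is $n-2\sqrt n+2+o(1)$, while earlier results place it only between $n/2-1$ and $n-2$. The lower bound holds for all $n$ and $r$, and for every $r<n$ the exponent has order $(n-r)^2/n$. We also show that adversarial congestion team games behave differently. With the SUM or MAX cost, and with $r$ dividing $n$, overlapping keys are worth exactly as much as a partition of the team into groups of size $r$.

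## 1 Introduction

A team that faces an adversary has to be both unpredictable and coordinated, and secret shared randomness lets it be both. Basilico et al. [BCDG17] measure the worth of this resource by the *price of uncorrelation* (PoU). This is the ratio between the payoffs that a team can guarantee with and without a common random source. For $n$ agents with $m$ actions each, the worst-case PoU is $m^{n-1}$. Orzech and Rinard [OR23] show that the corresponding cost ratio is at most linear in $n$ in network congestion games against interceptors.

Both works compare two extremes: all agents share a secret, or no two of them do. A team can have secure channels without having a secret known to every member. For example, each pair of agents may hold a key, while no communication is possible during play. We ask how much of the value of full correlation such a team can recover.

We give every set of at most $r$ agents an independent random key of unlimited length, hidden from everyone else. This is an instance of the dicey games of Brice, Henzinger and Thejaswini [BHT26]. Let $\mathrm{PoU}(n,r,m)$ be the largest factor by which a fully correlated team can outperform such a team.

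Two bounds follow from known results. If $r$ divides $n$, the team can split into $n/r$ fixed groups, each acting as one agent with $m^r$ actions. By [BCDG17], the worst-case loss of this approach is $m^{n-r}$. In the other direction, consider *matching pennies*, where the team wins if all agents play the adversary's action. Finner's inequality [Fin92] shows that the loss in this game is at least $m^{n/r-1}$. The two bounds coincide when $r=1$. We show that for every $r\ge2$ and all large $n$, neither is tight, and we find the correct exponent.

**Illustrating example.** The following standard construction shows how overlapping keys can help.

*Example 1.* Three agents play matching pennies with action set $\mathbb Z_\ell^2$, so $m=\ell^2$. The correlated value is $m^{-1}$. If two agents act together and the third acts alone, the value is $m^{-2}$. Now give the three pairs uniform keys $x,y,z\in\mathbb Z_\ell$, and let the agents play
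$$(y,z),\qquad(-x-z,\,z),\qquad(y,\,-x-y).$$
They agree exactly when $x+y+z=0$, so they guarantee $m^{-3/2}$ and lose only a factor of $\sqrt m$.

We prove that, up to polylogarithmic factors, no game with three agents and pairwise keys is worse. With five agents, matching pennies has exponent $3/2$, and we find a game with exponent at least $5/3$. With 100 agents, the two bounds above leave the exponent in $[49,98]$, and we show that it lies in $[81.8,\,83]$.

### 1.1 Our results

Let $\theta(n,r)$ be the quantity displayed in the abstract. For fixed $r\ge2$ and $n\to\infty$,
$$\theta(n,r)=\big(\sqrt n-\sqrt{r-1}\big)^2+1+o(1).$$
In Theorems 1 and 2, $n$ is fixed, factors polylogarithmic in $m$ are ignored, and the number of adversary actions is unrestricted.

**Theorem 1 (Informal version of Theorems 4 and 6).** *For all $1\le r\le n$, the PoU is at least $m^{\theta(n,r)}$. This bound is tight when $n\ge c_0r^5$, and when $r\in\{1,n-1,n\}$.*

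The lower bound holds in a win-lose game that a fully correlated team wins with probability tending to 1. For the remaining pairs $(n,r)$ we do not determine the exponent exactly, but we have the following bounds.

**Theorem 2 (Informal version of Theorems 4 and 5).** *For all $1\le r\le n$, the exponent of the PoU lies between $\theta(n,r)$ and $\theta(n,r)+r+1$. It also lies between $(n-r)^2/(4n)$ and $2(n-r)^2/n$.*

Thus the exponent stays bounded as the team grows if and only if keys can be shared by all but $O(\sqrt n)$ agents.

Finally, we return to the congestion games of [OR23]. In general games, overlap between keys lowers the exponent by about $2\sqrt{(r-1)n}$ for large $n$. In the congestion games it gives nothing beyond rounding.

**Theorem 3 (Informal version of Theorem 7).** *Suppose that $r$ divides $n$. On every network, for both the SUM and the MAX cost, $n$ agents with $r$-wise keys have the same optimal cost as $n/r$ uncorrelated agents.*

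### 1.2 Our techniques

*Keys as guessed hashes.* Suppose that the team wants to imitate the uniform distribution on a set of $m^s$ action profiles. Measure information in units of $\log m$ bits. Each key contains guesses for hash values of the intended profile, and each agent decodes its action from the guesses that it sees. If the guesses have total length $T$, the team loses a factor of $m^{T-s}$. This reduces the upper bounds to a question about submodular functions.

*Hubs and spokes.* Our strategies treat the agents asymmetrically. A *spoke* guesses its own action, at a cost of one unit, and each part of that guess is visible to $r-1$ *hubs*. A hub that collects $s$ units can hope to decode the whole profile at no further cost. With $k$ hubs this requires $ks\approx(r-1)(n-k)$. The resulting exponent $n-k-s$ is largest when $k\approx s\approx\sqrt{(r-1)n}$. The difficulty is that the information collected by a hub may be redundant. We show that in large teams, any such redundancy yields a saving that pays for it.

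*Compressing strategies.* For the lower bound, we replace arbitrary keys by keys with few values. Every agent then follows a finite table. A random set of profiles cannot be described by small tables. Hence the agents with small tables must cover many joint actions, like spokes, and the others must read long keys, like hubs.

### 1.3 Organization

Section 2 discusses related work, and Section 3 defines the model. Section 4 gives the lower bound, Section 5 gives the upper bounds, and Section 6 treats congestion games. The proofs are in the appendices.

## 2 Related Work

*Team-maxmin equilibria and the PoU.* Von Stengel and Koller [vSK97] introduced team-maxmin equilibria, in which the agents randomize independently. The loss relative to full correlation was studied as a ratio in [BCDG17, OR23] and as a difference by Schulman and Vazirani [SV17]. These works concern the case $r=1$.

*Partially shared randomness.* Brice, Henzinger and Thejaswini [BHT26] allow an arbitrary pattern of shared sources. They study the form of optimal strategies and the complexity of computing them. They also solve matching pennies with three agents, two actions and pairwise keys. We study the worst-case loss over all games. Distributions generated by independent sources also appear in the study of network nonlocality, where Renou et al. [RWB+19] use Finner's inequality to constrain them.

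*Maximal divergence from a model.* The largest Kullback–Leibler divergence of a distribution on $[m]^n$ from the product distributions is $(n-1)\log m$ [AK06]. Related bounds are known for hierarchical models [Mat09] and for several models with hidden variables [MRA13]. Our proofs also give the leading term for $r$-wise hidden sources, in the range of Theorem 6.

*Tools.* Decoding from random hashes is the method of Slepian and Wolf [SW73]. Replacing messages by guesses is familiar from zero-communication protocols [LLR12]. Lemma 2 uses a weak form of the partition theorem of Alon et al. [ANS+07], which we reprove. The function $F$ in Section 5.2 is the classical convolution of a polymatroid with a modular function [Edm70].

## 3 Preliminaries

### 3.1 Notations

Logarithms are in base 2, and $L=\log m$. We write $f\lesssim f'$ if $f\le L^cf'$ for all large $m$, where $c$ and the threshold for $m$ depend only on $n$. The uniform distribution on a set $C$ is $U_C$. For $a\in[m]^n$ and $S\subseteq[n]$, the restriction of $a$ to $S$ is $a_S$. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$.

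Throughout, $1\le r\le n$ and
$$q=r-1,\qquad w=qn+r,\qquad\theta_k=n+r-k-\frac wk,\qquad\theta=\max_{k\in\{1,2,\dots\}}\theta_k.$$

### 3.2 The model

**The strategies.** For every $e\subseteq[n]$ with $1\le|e|\le r$ there is a key $X_e$. The keys are independent and uniform on $[0,1]$, and we also refer to the set $e$ as a key. Agent $i$ plays a Borel function of $(X_e)_{e\ni i}$. Let $\mathcal L_r$ be the set of resulting distributions over action profiles. Then $\mathcal L_1$ consists of the product distributions, and $\mathcal L_n$ consists of all distributions.

**The payoffs.** A game is a function $u:[m]^n\times\mathcal D\to[0,\infty)$, where $\mathcal D$ is the finite set of adversary actions. Its value with $r$-wise keys is
$$v_r(u)=\sup_{Q\in\mathcal L_r}\ \min_{d\in\mathcal D}\ \mathbb E_{a\sim Q}\,u(a,d).$$

**Price of uncorrelation.** We compare this value with the fully correlated value $v_n(u)$.

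**Definition 1.** $\mathrm{PoU}(n,r,m)$ is the supremum of $v_n(u)/v_r(u)$ over all games with $v_n(u)>0$.

For a distribution $P$ on $[m]^n$, let
$$\kappa(P)=\inf\{\lambda:\ \lambda Q\ge P\text{ pointwise for some }Q\in\mathcal L_r\}.$$
Payoffs are nonnegative, so $v_n(u)\le\kappa(P)\,v_r(u)$ whenever $P$ is an optimal correlated strategy. Hence $\mathrm{PoU}(n,r,m)\le\sup_P\kappa(P)$.

### 3.3 General lemmas

The proofs of these lemmas are in Appendix A.

**Lemma 1.**

1. $n+r-\sqrt{4w+1}\le\theta\le n+r-2\sqrt w$.
2. $\theta\ge n/r-1$ *and* $\theta\ge(n-r)^2/(4n)$.
3. *If $r\ge2$, then* $\theta\ge n-2\sqrt{qn}+r-2$.
4. *If $\theta_k=\theta$, then* $1\le w/k-q\le n-k+1$.

The *$S$-fibers* of a nonempty set $C\subseteq[m]^n$ are the nonempty classes of its elements that agree on $S$. Let $W=(nL+1)^{2^n}$ and $\Lambda=2^{n+2}W$. We call $C$ *regular* if, for each $S\subseteq[n]$, its $S$-fibers have sizes within a factor $\Lambda$ of each other.

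**Lemma 2.** *For every distribution $P$, we have $\kappa(P)\lesssim\max_C\kappa(U_C)$, where $C$ ranges over the regular subsets of the support of $P$.*

For a vector $\beta=(b_1,\dots,b_\nu)$ of nonnegative integers, a *random $\beta$-grid* is a product $Y_1\times\dots\times Y_\nu$. Here $Y_j$ is a list of $2^{b_j}$ uniform points of $[0,1]$, and all points are independent. Let $p_\beta(E)$ be the probability that this grid meets a set $E$.

**Lemma 3.** *For every Borel set $E\subseteq[0,1]^\nu$ of measure $\mu(E)$ and every integer $b\ge0$,*
$$\sum_{\beta:\ b_1+\dots+b_\nu=b}p_\beta(E)\ \ge\ 4^{-\nu}\min\big(1,\,2^b\mu(E)\big).$$

## 4 Lower Bound

The proofs for this section are in Appendix B. The hard instance is a random set of profiles, on most of which every strategy in $\mathcal L_r$ puts little weight.

**Lemma 4.** *Let $\theta_k=\theta$, $s=w/k-q$ and $M=\lceil m^s\rceil$. For large $m$ there are a set $C\subseteq[m]^n$ of size $M$ and a number $\delta\lesssim m^{-(n-k+1)}$ with the following property. For every $Q\in\mathcal L_r$, fewer than $M/L$ elements $a\in C$ satisfy $Q(a)\ge\delta$.*

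We turn this set into an interception game. The adversary blocks at most $M/L$ elements of $C$, and the team wins if it plays an unblocked element of $C$.

**Theorem 4.** *For all $1\le r\le n$ and all large $m$, there is a game $u$ with payoffs in $\{0,1\}$ such that*
$$v_n(u)\ge1-\frac1{\log m}\qquad\text{and}\qquad v_r(u)\lesssim m^{-\theta}.$$
*In particular, $\mathrm{PoU}(n,r,m)\gtrsim m^\theta\ge m^{(n-r)^2/(4n)}$.*

## 5 Upper Bounds

The proofs for this section are in Appendix C.

### 5.1 Hashing plans

A *rank function* is a monotone submodular function $h:2^{[n]}\to\mathbb R$ with $h(\emptyset)=0$ and $h(\{i\})\le1$ for all $i$. We call it *padded* if also $h(\{i\})\ge\frac12$ for all $i$. A nonempty set $C\subseteq[m]^n$ has the rank function $h(S)=H(A_S)/L$, where $A\sim U_C$ and $H$ is Shannon entropy.

**Definition 2.** Fix a rank function $h$. A *plan* assigns a rate $\rho(B,e)\ge0$ to every nonempty *source* $B\subseteq[n]$ and every key $e$. Its *cost* is the sum of the rates. Agent $i$ *sees* $B$ at rate $\rho_i(B)=\sum_{e\ni i}\rho(B,e)$. The plan *serves* $i$ if there is a set $S\ni i$ such that
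$$\sum_{B\subseteq S,\ B\not\subseteq S'}\rho_i(B)\ \ge\ h(S)-h(S')\qquad\text{for all }S'\subsetneq S.\tag{1}$$
For $N\subseteq[n]$, let $T(N)$ be the least cost of a plan that serves every agent in $N$.

The rate $\rho(B,e)$ is the length of a guessed hash of $a_B$ stored in key $e$. Condition (1) lets agent $i$ decode $a_S$. Plans can be added, so $T(N\cup N')\le T(N)+T(N')$. An agent $i$ who sees $\{i\}$ at rate 1 is served, so $T(N)\le|N|$.

To *broadcast* a source at rate $x$ to a set $R$ of agents, we spread it evenly over the $r$-subsets of $R$ so that every member sees rate $x$. If $|R|\le r$, we use the single key $R$. The cost is $x\max(1,|R|/r)$.

**Lemma 5.** *If $C$ is regular and has rank function $h$, then $\kappa(U_C)\lesssim m^{T([n])-h([n])}$.*

**Corollary 1.** *If $T([n])-h([n])\le\gamma$ for every padded rank function $h$, then $\sup_P\kappa(P)\lesssim m^\gamma$.*

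*Remark 1.* Broadcasting the source $[n]$ to all agents gives $\kappa(U_C)\lesssim|C|^{n/r-1}$ for regular $C$. Every game has an optimal correlated strategy supported on at most $|\mathcal D|$ profiles. By Lemma 2, games with $|\mathcal D|\le m$, including matching pennies, therefore lose a factor $\lesssim m^{n/r-1}$. Any larger exponent requires an adversary with more actions than an agent.

### 5.2 Arbitrary team sizes

Let $r\ge2$. For an integer $k\ge r$, define
$$\varphi=\frac qk,\qquad F(D)=\min_{S\subseteq D}\big(h(S)+\varphi|D\setminus S|\big).$$
Intuitively, $F(D)$ is what a hub learns from a hash of rate $\varphi$ of each action in $D$. Directly from the definition,
$$F(D)\le\min\big(h(D),\varphi|D|\big),\qquad F(D)\le F(D+j)\le F(D)+\varphi.$$
The next lemma gives two plans with spokes $D$ and hubs $K$.

**Lemma 6.** *Let $r\ge2$, and let $N$ be the disjoint union of $D$ and $K$, where $|K|=k\ge r$.*

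1. *If $x_j:=F(D+j)-F(D)<\varphi$ for all $j\in K$, then $T(N)\le|N|-k+\sum_{j\in K}x_j$.*
2. *If $F(D)=\varphi|D|$, then $T(N)\le|N|-k+\dfrac{k(h(N)+q)-q|N|}r$.*

A greedy choice of spokes comes within an additive $r+1$ of the lower bound.

**Lemma 7.** *If $r\ge2$, then every $N\subseteq[n]$ satisfies $T(N)\le|N|-\dfrac{q|N|}{h(N)+q}+r$.*

**Theorem 5.** *For all $1\le r\le n$, we have $\mathrm{PoU}(n,r,m)\le\sup_P\kappa(P)\lesssim m^\gamma$, where*
$$\gamma=\min\Big\{n-r,\ \ n-2\sqrt{qn}+2r-1,\ \ \frac{(n-r)(n-r+1)}{2r}\Big\}.$$
*Moreover, $\gamma\le\theta+r+1$ and $\gamma\le2(n-r)^2/n$.*

### 5.3 Large teams

We now remove the additive error. In this subsection and its proofs, $O(\cdot)$ hides absolute constants. The notation $o(\cdot)$ refers to the limit $n/r^5\to\infty$ and is uniform in all other parameters.

Let $r\ge2$, let $n/r^5$ be sufficiently large, and let $h$ be a padded rank function. Put
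$$s=h([n]),\qquad y=s+q,\qquad g=\sqrt{qn}.$$
Then $r=o(g)$ and $r^2g=o(n)$. Suppose, toward a contradiction, that
$$T([n])>s+\theta.\tag{2}$$
The next two lemmas hold under these assumptions. The first says that every large set of agents nearly determines the whole profile.

**Lemma 8.**

1. $y=(1+o(1))g$.
2. *If $|S|\ge n/8$, then $s-h(S)=O(r)$.*
3. *If $k\ge g/4$ and $h(S)<(q/k)|S|$, then $s-h(S)=O(r^2)$.*

Define
$$\Delta(N)=\max\{s-h(S):\ S\subseteq N,\ |S|\ge|N|/2\}.$$
The second lemma rests on a dichotomy. Either some choice of spokes supplies no redundant information, or some choice leaves the hubs almost nothing to guess.

**Lemma 9.** *If $|N|\ge n/4$ and $k$ is an integer in $[g/4,2g]$, then*
$$T(N)\le|N|-k+\max\Big\{\frac{k(h(N)+q)-q|N|}r,\ \frac{32g\,\Delta(N)}n\Big\}.$$
*The second term in the maximum is $o(1/r)$.*

The remaining error is proportional to $\Delta([n])$. A positive $\Delta([n])$ also means that many hubs can work inside a set of smaller rank. This saving exceeds the error and contradicts (2), which gives our main result.

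**Theorem 6.** *There is an absolute constant $c_0$ such that, if $n\ge c_0r^5$ or $r\in\{1,n-1,n\}$, then*
$$m^{\theta}\lesssim\mathrm{PoU}(n,r,m)\le\sup_P\kappa(P)\lesssim m^{\theta}.$$

We do not know whether the upper bound holds for all other pairs $(n,r)$.

*Remark 2.* In the range of Theorem 6,
$$\sup_P\inf_{Q\in\mathcal L_r}D_{\mathrm{KL}}(P\|Q)=\theta\log m+O_n(\log\log m).$$
Indeed, the infimum is at most $\log\kappa(P)$. For the set in Lemma 4, every $Q\in\mathcal L_r$ satisfies $D_{\mathrm{KL}}(U_C\|Q)\ge(1-1/L)\log(1/\delta)-\log M$.

## 6 Congestion Games

We recall the model of [OR23]. Each agent picks a source–sink path $a_i$ in a directed acyclic graph. The interceptors pick a tuple $d$ of edges, of a fixed length. For a parameter $\alpha>0$, an edge $f$ then costs $c_d(f)=1+\alpha|\{j:d_j=f\}|$. The two cost functions are
$$\mathrm{SUM}(a,d)=\sum_{f\in\bigcup_ia_i}c_d(f),\qquad\mathrm{MAX}(a,d)=\max_i\sum_{f\in a_i}c_d(f).$$
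Fix the graph, the number of interceptors, $\alpha$, and one of the cost functions. Let $V(n,r)$ be the infimum over $Q\in\mathcal L_r$ of the worst-case expected cost of $n$ agents. The following theorem is proved in Appendix D.

**Theorem 7.** *For all $1\le r\le n$,*
$$V(\lfloor n/r\rfloor,1)\le V(n,r)\le V(\lceil n/r\rceil,1).$$

When $r$ divides $n$, results about the optimal cost of uncorrelated agents therefore carry over to $r$-wise keys, with $n/r$ in place of $n$.

## A Proofs of General Lemmas

*Proof of Lemma 1.* For Item 1, use $(k+w/k)^2=4w+(k-w/k)^2$. This is always at least $4w$. It is at most $4w+1$ for an integer $k\ge1$ with $k(k-1)\le w\le k(k+1)$.

For Item 2, $\theta_r=n/r-1$. This also settles the second inequality when $n=r$. If $n>r$, then
$$(n+r)^2-(4w+1)=(n-r)^2+4(n-r)-1\ge(n-r)^2.$$
Divide by $n+r+\sqrt{4w+1}\le4n$ and apply Item 1.

For Item 3, we have $4r+1\le8q+4\le8\sqrt{qn}+4$. Hence $\sqrt{4w+1}\le2\sqrt{qn}+2$, and Item 1 applies.

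For Item 4, the upper bound follows from $0\le\theta_k=(n-k+1)-(w/k-q)$. The lower bound says that $rk\le w$. If $k\le r$, it follows from $r^2\le w$. If $k>r$, then $\theta_k\ge\theta_{k-1}$ gives $w\ge k(k-1)\ge rk$. ∎

*Proof of Lemma 2.* We first show that every nonempty $G\subseteq[m]^n$ has a regular subset of size at least $|G|/(2W)$.

Classify the elements of $G$ by the sizes of their $2^n$ fibers, rounded down to powers of two. Some class $G'$ has size at least $|G|/W$. For each $S$ there is a number $t_S$ such that every $S$-fiber of $G$ meeting $G'$ has size in $[t_S,2t_S)$. There are at most $|G|/t_S$ such fibers.

Starting from $G'$, repeatedly delete any $S$-fiber of the current set, for any $S$, whose size is below $t_S/(2^{n+1}W)$. Each fiber is deleted at most once, so at most $|G|/(2W)$ elements are removed in total. The remaining set is regular and has the required size. Iterating this construction partitions $G$ into $O(WnL)$ regular sets.

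Now group the profiles with $P(a)>m^{-n}$ into $O(nL)$ classes, on each of which $P$ varies by a factor of at most 2. On such a class $G$ we have $P(a)\le2/|G|$. Partitioning every class gives regular sets $C_1,\dots,C_t$, with $t\lesssim1$, such that
$$P\le U_{[m]^n}+2\sum_{j=1}^tU_{C_j}.$$

Let $Q_0=U_{[m]^n}$, and choose $Q_j\in\mathcal L_r$ with $2\kappa(U_{C_j})Q_j\ge U_{C_j}$. Let each agent privately pick a uniform $j\in\{0,\dots,t\}$ and follow its strategy for $Q_j$. The resulting $Q\in\mathcal L_r$ satisfies $Q\ge(t+1)^{-n}\sum_jQ_j$. Since $\kappa\ge1$, we obtain $\kappa(P)\le4(t+1)^n\max_C\kappa(U_C)$. ∎

*Proof of Lemma 3.* We use the inequality $1-(1-x)^t\ge\frac12\min(1,tx)$, which also proves the case $\nu=1$.

Let $\nu>1$. Write $E_x$ for the section of $E$ with first coordinate $x$, and put $f(x)=2^b\mu(E_x)$. Fix $b_1=j$, condition on $Y_1$, and apply induction to the largest section $E_x$ with $x\in Y_1$. This shows that the sum in the lemma is at least $4^{1-\nu}\sum_{j=0}^bI_j$, where
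$$I_j=\mathbb E\max_{x\in Y_1}\min\big(1,2^{-j}f(x)\big),\qquad|Y_1|=2^j.$$

Let $z_0=\mathbb E\min(1,f)$, and let $z_j=2^j\Pr(f>2^{j-1})$ for $1\le j\le b$. Then $I_0=z_0$. For $j\ge1$, the maximum exceeds $\frac12$ whenever some sample has $f(x)>2^{j-1}$, so $I_j\ge\frac14\min(1,z_j)$. Since $0\le f\le2^b$, we have $\sum_jz_j\ge\mathbb Ef=2^b\mu(E)$. Hence $\sum_jI_j\ge\frac14\min(1,2^b\mu(E))$. ∎

## B Omitted Proofs in Section 4

*Proof of Lemma 4.* By Lemma 1, $1\le s\le n-k+1$, so $m\le M\le m^n$. Let $\nu$ be the number of keys, and put
$$\ell=L(4nL+4)^\nu,\qquad\Gamma=16\ell(2nL\ell)^n,\qquad b=\Big\lfloor\log\frac{m^{n-k+1}}\Gamma\Big\rfloor,\qquad\delta=2^{-b}.$$
For large $m$ we have $0\le b\le nL$ and $\delta\lesssim m^{-(n-k+1)}$.

*Finite protocols.* A *finite protocol* consists of nonnegative integers $(b_e)$ with sum $b$ and a table for each agent. Key $e$ ranges over $[2^{b_e}]$. The table of agent $i$ lists an action for each of the $t_i=\prod_{e\ni i}2^{b_e}$ values of its keys. Every key has at most $r$ members, so
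$$\prod_it_i\le2^{rb}.\tag{3}$$
Let $D=\{i:t_i\le M/(2nL\ell)\}$. Let $Z\subseteq[m]^D$ be the set of joint actions of $D$ that occur for some values of the keys. If $D$ is empty, then $Z$ consists of the empty tuple. We have
$$|Z|\le2^b\qquad\text{and}\qquad|Z|\le\prod_{i\in D}t_i.\tag{4}$$
The pair $(D,Z)$ is determined by $(b_e)$ and the tables of the agents in $D$. So the number of possible pairs is at most
$$(nL+1)^\nu\,m^{M/(2L\ell)}=(nL+1)^\nu\,2^{M/(2\ell)}.$$

*Choosing $C$.* Let $C$ be a uniformly random $M$-subset of $[m]^n$, and let $t=\lceil M/\ell\rceil$. Fix a possible pair $(D,Z)$ with $|Z|\le m^{|D|}/(8\ell)$. The probability that at least $t$ elements $a\in C$ have $a_D\in Z$ is at most
$$\binom Mt(8\ell)^{-t}\le\Big(\frac{3M}{8\ell t}\Big)^t\le2^{-M/\ell}.$$
Since $M\ge m$, a union bound shows that for large $m$ we can fix a set $C$ for which none of these events occurs.

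*No finite protocol outputs $M/\ell$ or more distinct elements of $C$.* Suppose that one does. Then $|Z|>m^{|D|}/(8\ell)$ by the choice of $C$.

If $|D|\ge n-k+1$, then (4) gives $2^b>m^{n-k+1}/(8\ell)$. This contradicts the definition of $b$.

If $|D|\le n-k$, then $s\ge1$ gives
$$|D|+(n-|D|)s\ge n-k+ks=r(n-k+1).$$
By (3) and (4),
$$2^{rb}\ge\frac{m^{|D|}}{8\ell}\Big(\frac{m^s}{2nL\ell}\Big)^{n-|D|}\ge\frac{2m^{r(n-k+1)}}\Gamma.$$
This again contradicts the definition of $b$.

*Arbitrary strategies.* Suppose that $Q\in\mathcal L_r$ has $Q(a)\ge2^{-b}$ for at least $M/L$ elements $a\in C$. For each such $a$, apply Lemma 3 to the set of key values that produce $a$, and sum the inequalities. There are at most $(nL+1)^\nu$ vectors $\beta$. Hence, for some $\beta$, some $\beta$-grid produces at least
$$\frac{M}{L\,4^\nu(nL+1)^\nu}=\frac M\ell$$
distinct elements of $C$. Restricting the agents' strategies to this grid gives a finite protocol, which is a contradiction. ∎

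*Proof of Theorem 4.* In the interception game, $U_C$ wins with probability at least $1-1/L$. Against $Q\in\mathcal L_r$, Lemma 4 lets the adversary block all $a\in C$ with $Q(a)\ge\delta$. The team then wins with probability at most $M\delta\lesssim m^{s-(n-k+1)}=m^{-\theta}$. The last inequality of the theorem is Item 2 of Lemma 1. ∎

## C Omitted Proofs in Section 5

### C.1 Hashing plans

*Proof of Lemma 5.* Let $A\sim U_C$ and $C_S=\{a_S:a\in C\}$. The positive values of $\Pr(A_S=\cdot)$ are within a factor $\Lambda$ of each other, and a weighted average of their negative logarithms is $h(S)L$. So all of them lie in $[m^{-h(S)}/\Lambda,\ \Lambda m^{-h(S)}]$. It follows that, for $S'\subseteq S$, each element of $C_{S'}$ has at most
$$\Lambda^2m^{h(S)-h(S')}\tag{5}$$
extensions in $C_S$.

Take an optimal plan for $[n]$, and let $S_i$ be a set satisfying (1) for agent $i$. A *test* with source $B$ and size $t$ consists of a uniformly random function $\chi:[m]^B\to[t]$ and an independent uniform value $z\in[t]$. A profile $a$ *passes* the test if $\chi(a_B)=z$.

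For each pair $(B,e)$, key $e$ holds a test with source $B$ and size $\lceil m^{\rho(B,e)}\rceil$. Agent $i$ also holds a private test with source $S_i$ and size $t_0=\lceil n2^{n+1}\Lambda^2\rceil$. All tests are independent.

Agent $i$ looks for the elements of $C_{S_i}$ that pass all the tests it holds whose sources lie in $S_i$. If there is exactly one, the agent plays its $i$-th coordinate. Otherwise it plays action 1. Let $Q\in\mathcal L_r$ be the resulting distribution.

Fix $a\in C$, and let $E_a$ be the event that $a$ passes every test. There are at most $4^n$ pairs $(B,e)$, so
$$\Pr(E_a)\ge2^{-4^n}t_0^{-n}m^{-T([n])}.$$
Conditioned on $E_a$, the functions $\chi$ are still independent and uniform.

Consider an element of $C_{S_i}$ that agrees with $a$ exactly on $S'\subsetneq S_i$. It differs from $a$ on every source $B\subseteq S_i$ with $B\not\subseteq S'$. By (1), it passes the tests of agent $i$ with conditional probability at most $t_0^{-1}m^{h(S')-h(S_i)}$. By (5) and a union bound over $i$ and $S'$, the conditional probability that some agent finds a false candidate is at most $n2^n\Lambda^2/t_0\le\frac12$.

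Hence $Q(a)\ge\frac12\Pr(E_a)\gtrsim m^{-T([n])}$. Since $U_C(a)=m^{-h([n])}$, the lemma follows. ∎

*Proof of Corollary 1.* By Lemma 2, it suffices to bound $\kappa(U_C)$ for a regular set $C$. Suppose that agent $i$ uses $m_i$ actions in $C$. Append to its action a label from $[\lfloor m/m_i\rfloor]$, and let $C'$ consist of all labelings of all elements of $C$.

For each $S$, all $S$-fiber sizes are multiplied by the same number, so $C'$ is regular. Every agent uses more than $m/2$ and at most $m$ actions in $C'$. We may therefore regard $C'$ as a subset of $[m]^n$. Each of its coordinates has entropy at least $\log(m/(2\Lambda))$, so its rank function is padded for large $m$.

Lemma 5 gives $\kappa(U_{C'})\lesssim m^\gamma$. Agents can discard their labels, so $\kappa(U_C)\le\kappa(U_{C'})$. ∎

### C.2 Arbitrary team sizes

*Proof of Lemma 6.* For each $i\in D$, spread rate 1 of the source $\{i\}$ evenly over the keys $R+i$, where $R$ ranges over the $q$-subsets of $K$. This costs $|D|=|N|-k$ and serves $D$. Every hub sees each of these sources at rate $\varphi$.

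For Item 1, give each hub $j$ the source $\{j\}$ at rate $x_j$ on its private key. Let $S\subseteq D+j$ attain $F(D+j)$. Then $j\in S$, since otherwise $F(D+j)\ge F(D)+\varphi$. Thus $F(D+j)=h(S)+\varphi|D\setminus S|$. For every $S'\subseteq S$,
$$h(S')+\varphi|D\setminus S'|+x_j\mathbf 1\{j\notin S'\}\ \ge\ F(D+j).$$
This follows from the definition of $F(D+j)$ when $j\in S'$, and from that of $F(D)$ when $j\notin S'$. Rearranging gives (1).

For Item 2, instead broadcast the source $N$ to $K$ at rate $h(N)-F(D)\ge0$. For every $S'\subsetneq N$,
$$\varphi|D\setminus S'|+h(N)-F(D)\ \ge\ h(N)-h(S'\cap D)\ \ge\ h(N)-h(S').$$
So every hub satisfies (1) with $S=N$. The broadcast costs
$$\frac kr\big(h(N)-\varphi|D|\big)=\frac{k(h(N)+q)-q|N|}r.\qquad∎$$

*Proof of Lemma 7.* Let $k=\lfloor q|N|/(h(N)+q)\rfloor$. If $k<r$, the claim follows from $T(N)\le|N|$.

Otherwise, take an inclusion-maximal $D\subseteq N$ with $F(D)=\varphi|D|$. Then $|D|\le h(N)/\varphi\le|N|-k$, so we can choose a set $K\subseteq N\setminus D$ of size $k$. By maximality, $F(D+j)-F(D)<\varphi$ for all $j\in K$.

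Apply Item 1 of Lemma 6 to $D\cup K$, and serve each remaining agent of $N$ at cost 1. The total cost is at most $|N|-k+k\varphi=|N|-k+q$. The claim follows from $k>q|N|/(h(N)+q)-1$. ∎

*Proof of Theorem 5.* For the first bound, let $r$ agents sample from their joint marginal under $P$, and let the others play uniformly. This gives $\kappa(P)\le m^{n-r}$.

The second bound follows from the first when $r=1$. For $r\ge2$, Lemma 7 with $y=h([n])+q$ gives
$$T([n])-h([n])\le n-\frac{qn}y-y+q+r\le n-2\sqrt{qn}+2r-1,$$
and Corollary 1 applies.

For the third bound, let $\delta_i=h([i])-h([i-1])\in[0,1]$. Broadcast the source $\{i\}$ at rate $\delta_i$ to the agents $i,\dots,n$. Submodularity gives $\sum_{i\in S'}\delta_i\le h(S')$ for every $S'$, with equality when $S'=[j]$. So agent $j$ satisfies (1) with $S=[j]$. Therefore
$$T([n])-h([n])\le\sum_{i=1}^n\delta_i\max\Big(0,\frac{n-i+1}r-1\Big)\le\frac{(n-r)(n-r+1)}{2r},$$
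and Corollary 1 applies again.

The inequality $\gamma\le\theta+r+1$ follows from Items 2 and 3 of Lemma 1. The inequality $\gamma\le2(n-r)^2/n$ follows from the first bound when $r\le n/2$, and from the third when $r>n/2$. ∎

### C.3 Large teams

*Proof of Lemma 8.* By Lemma 1, $\theta\ge n-2g$. Apply Lemma 7 to a set $S$ and to its complement, whose rank is at most $s$. With (2), this gives
$$s+n-2g<T([n])\le n-\frac{q|S|}{h(S)+q}-\frac{q(n-|S|)}y+2r.$$
Rearranging,
$$\frac{q|S|\,(s-h(S))}{y\,(h(S)+q)}+\frac{(y-g)^2}y<2r+q<3r.$$
Both terms on the left are nonnegative. The bound on the second term, together with $r=o(g)$, proves Item 1. Since $3r/q\le6$, the bound on the first term gives, for nonempty $S$,
$$s-h(S)\le\frac{6y\,(h(S)+q)}{|S|}.\tag{6}$$

If $|S|\ge n/8$, the right side of (6) is at most $48y^2/n=O(r)$. This proves Item 2.

In Item 3 the set $S$ is nonempty, so $h(S)\ge\frac12$ because $h$ is padded. Hence $h(S)+q\le2r\,h(S)<2rq|S|/k$. By (6), $s-h(S)\le12rqy/k=O(r^2)$. ∎

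*Proof of Lemma 9.* By Lemma 8, $\Delta(N)=O(r)$. Thus $32g\Delta(N)/n=O(rg/n)=o(1/r)$.

We have $r\le k=o(n)$. Choose $D\subseteq N$ maximizing $F(D)$ among the sets of size $|N|-k$, and let $K=N\setminus D$. If $F(D)=\varphi|D|$, then Item 2 of Lemma 6 finishes the proof. So assume that $F(D)<\varphi|D|$.

Fix $j\in K$, and put $D'=D+j$ and $x=F(D')-F(D)$. We claim that
$$x\le16\Delta(N)/n.\tag{7}$$

Define $\psi(S)=h(S)+\varphi|D'\setminus S|$ for $S\subseteq D'$. This function is submodular, and its minimum is $F(D')$. For each $i\in D'$, let $S_i\subseteq D'-i$ attain $F(D'-i)$. By the choice of $D$, we have $F(D'-i)\le F(D)<\varphi|D|$. It follows that
$$h(S_i)<\varphi|S_i|\qquad\text{and}\qquad\psi(S_i)=F(D'-i)+\varphi\le F(D')+\varphi-x.\tag{8}$$

For nonempty $J\subseteq D'$, let $S_J=\bigcap_{i\in J}S_i$. Submodularity gives $\psi(S\cap S')\le\psi(S)+\psi(S')-F(D')$. By induction on $|J|$,
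$$\psi(S_J)\le F(D')+|J|(\varphi-x).$$
Since $F(D')\le s$, we obtain
$$\varphi\big(|D'\setminus S_J|-|J|\big)+x|J|\ \le\ s-h(S_J).\tag{9}$$
Both terms on the left are nonnegative, because $J\subseteq D'\setminus S_J$ and $x\ge0$.

First take $J=\{i\}$. By (8) and Item 3 of Lemma 8, the right side of (9) is $O(r^2)$. As $1/\varphi=O(g/r)$,
$$|D'\setminus S_i|=O(rg)=o(n)\qquad\text{for every }i\in D'.\tag{10}$$

Now add elements of $D'$ to $J$ one at a time, and stop when $|S_J|<2|N|/3$ for the first time. This happens because $S_{D'}=\emptyset$. We have $|D'|=|N|-o(n)$, and by (10) each step removes $o(n)$ elements. So $|S_J|\ge|N|/2$ when we stop.

For this $J$, the right side of (9) is at most $\Delta(N)=O(r)$. The bound on the first term of (9) gives
$$|J|\ge|D'\setminus S_J|-O(g)\ge|N|/3-o(n)\ge n/16.$$
The bound on the second term then gives (7).

Finally, (7) shows that $x=O(r/n)$, while $\varphi\ge q/(2g)$ and $g=o(n)$. Thus $x<\varphi$. This holds for every $j\in K$, so Item 1 of Lemma 6 gives
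$$T(N)\le|N|-k+16k\Delta(N)/n\le|N|-k+32g\Delta(N)/n.\qquad∎$$

*Proof of Theorem 6.* The lower bound is Theorem 4. If $r\in\{1,n-1,n\}$, then Theorem 5 gives $\gamma\le n/r-1\le\theta$. It remains to treat $r\ge2$ with $n/r^5$ sufficiently large. By Corollary 1, it suffices to show that (2) is impossible.

Put
$$k=\lfloor w/y\rfloor,\qquad\varepsilon=y-\frac w{k+1}>0,\qquad\Delta=\Delta([n]).$$
By Lemma 8, $k=(1+o(1))g$. By (2),
$$T([n])>s+\theta_{k+1}=n-k+\varepsilon.\tag{11}$$

*Step 1: $k$ hubs.* Apply Lemma 9 to $[n]$ and $k$. If the first term attains the maximum, then
$$T([n])-s\le n-k+\frac{ky-qn}r-y+q.$$
The right side is nondecreasing in $y$, because $k\ge r$, and it equals $\theta_k$ at $y=w/k$. Since $y\le w/k$, this contradicts (2).

So the second term attains the maximum, and (11) gives $\varepsilon<32g\Delta/n$. Let $k_1=\lfloor k/3\rfloor$ and $k_2=k+1-k_1$. Since $g=o(n)$,
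$$(k+1)\varepsilon\le k_1\Delta.\tag{12}$$

*Step 2: $k+1$ hubs in two groups.* For an integer $n_1$, put $n_2=n-n_1$ and
$$\eta_1=\frac{k_1(y-\Delta)-qn_1}r,\qquad\eta_2=\frac{k_2y-qn_2}r.$$
We have $(k+1)y=qn+r+(k+1)\varepsilon$, so (12) gives
$$\eta_1+\eta_2=1+\frac{(k+1)\varepsilon-k_1\Delta}r\le1.$$
Increasing $n_1$ by one decreases $\eta_1$ by $1-1/r$. We can therefore choose $n_1$ so that
$$\frac1{2r}\le\eta_1\le1-\frac1{2r}.$$
Since $\Delta=O(r)=o(g)$, this choice has
$$n_1=\frac{k_1(y-\Delta)-r\eta_1}q=\Big(\frac13+o(1)\Big)n.$$

By the definition of $\Delta$, some set of at least $n/2$ agents has rank $s-\Delta$. Let $N_1$ be a subset of it of size $n_1$, and let $N_2=[n]\setminus N_1$. Then $h(N_1)+q\le y-\Delta$ and $h(N_2)+q\le y$. Both sets have at least $n/4$ elements, and $k_1,k_2\in[g/4,2g]$. Lemma 9 gives
$$T(N_i)\le n_i-k_i+\max\Big(\eta_i,\frac1{2r}\Big)\qquad(i=1,2).$$
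Adding the two bounds,
$$T([n])\le n-(k+1)+\eta_1+\max\Big(\eta_2,\frac1{2r}\Big)\le n-k.$$
This contradicts (11). ∎

## D Omitted Proof in Section 6

We use the following case of Finner's inequality [Fin92]. Suppose that events $E_1,\dots,E_n$ are determined by subfamilies of a finite family of independent random variables, and that each variable belongs to at most $r$ of the subfamilies. Then $\Pr(\bigcap_iE_i)\le\prod_i\Pr(E_i)^{1/r}$.

*Proof of Theorem 7.* Both costs depend only on the set of chosen paths. Split the agents into $\lceil n/r\rceil$ groups of size at most $r$, and let the members of each group pick a common path. This proves the upper bound.

For the lower bound, take $Q\in\mathcal L_r$ with marginals $Q_1,\dots,Q_n$, and let $\sigma=\frac1n\sum_iQ_i$. For every set $B$ of paths, Finner's inequality and the AM-GM inequality give
$$Q(B^n)\le\prod_iQ_i(B)^{1/r}\le\sigma(B)^{n/r}\le\sigma(B)^{\lfloor n/r\rfloor}.$$
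Let $I_B$ be the indicator that some agent picks a path outside $B$. By the last display, the expectation of $I_B$ under $Q$ is at least its expectation for $\lfloor n/r\rfloor$ agents who sample independently from $\sigma$.

Fix $d$. Let $B_f$ be the set of paths that avoid the edge $f$, and let $B'_z$ be the set of paths of $c_d$-cost at most $z$. For any number of agents,
$$\mathrm{SUM}(\cdot,d)=\sum_fc_d(f)\,I_{B_f},\qquad\mathrm{MAX}(\cdot,d)=\int_0^\infty I_{B'_z}\,dz.$$
Hence, against every $d$, the expected cost of $Q$ is at least that of the $\lfloor n/r\rfloor$ independent agents. Taking the maximum over $d$ and the infimum over $Q$ gives $V(n,r)\ge V(\lfloor n/r\rfloor,1)$. ∎
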